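# Utilitarian Reduction without Symmetry in Major-Minor Weakly Coupled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fair policy optimization in major-minor weakly coupled Markov decision processes (M2WCMDPs) with heterogeneous participants. Tu, Adulyasak and Delage (2026) proved that, under full symmetry, one utilitarian problem yields a policy that is optimal for every fairness measure. We remove the symmetry assumption and determine how many utilitarian problems are then needed. Let there be $N$ participants of $K$ types, where $K=N$ is allowed, and let $D$ be the gap between the utilitarian and max-min optimal values. We construct
$$\exp\left(O\left((K-1)\log\left(1+\frac{\log N}{K\sqrt\varepsilon}\right)\right)\right)\le N^{O(1/\sqrt\varepsilon)}$$
weighted utilitarian problems that do not depend on the fairness measure. For every fairness measure on $\mathbb R^N$, a mixture of their solutions is within $\varepsilon D$ of optimal. The case $K=1$ recovers the earlier theorem. For $K\ge3$ and small $\varepsilon$, the exponent is optimal up to a constant factor whenever $\min\{K^2,1/\varepsilon\}\le N$. We also find the exact worst-case loss of the best single policy, and show how to obtain the weights using only a utilitarian solver.

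## 1 Introduction

Ride-hailing platforms and maintenance operators repeatedly divide scarce resources among many participants. Weakly coupled Markov decision processes model such systems by giving each participant its own dynamics and linking the actions through budgets (Adelman and Mersereau, 2008). The M2WCMDP of Tu et al. (2026) adds a platform with its own state, action and reward. Its objective combines the platform's value with a fairness measure $\rho$ of the participants' values.

The main theorem of Tu et al. (2026), which builds on Tu et al. (2025), is a utilitarian reduction. In a symmetric model, any permutation-invariant utilitarian optimum is optimal for all $\rho$ at once. The decision maker can therefore use ordinary solvers, and can run them before a notion of fairness has been agreed on.

However, drivers and machines are rarely identical, and an arbitrarily small difference can make the utilitarian optimum very unfair (Example 1). Tu et al. (2026) leave heterogeneous populations open. For one fixed $\rho$, convex duality supplies suitable utilitarian weights, but these weights change with $\rho$. We ask for a reduction that remains independent of $\rho$.

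Our first contribution is such a reduction for every M2WCMDP (Theorem 1). Its error is an arbitrarily small fraction of the gap $D$, which is zero under symmetry. The number of utilitarian problems does not depend on the state spaces, the discount factor or the scale of the rewards. At fixed accuracy, it is polylogarithmic in $N$ for a fixed number of types, and polynomial in $N$ when all participants differ. The closest general result for Markov decision processes, due to Perny et al. (2013), gives a multiplicative cover with a size bound exponential in $N$.

Our second contribution concerns the limits of the reduction. Theorem 2 gives a matching lower bound, already for generalized Gini functions. Theorem 3 shows that the best single policy loses at most a fraction $(K-1)/(2K)$ of the range of participant values, and that this constant is exact.

Finally, Theorem 4 obtains suitable weights with a comparable number of calls to a weighted utilitarian solver.

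*Paper structure.* Section 2 recalls the model. Section 3 states the reduction and its limits, Section 4 treats the computation of the weights, and Section 5 concludes. The electronic companions discuss earlier work and contain all proofs.

## 2 Fairness-Aware M2WCMDPs with Heterogeneous Participants

Section 2.1 describes the dynamics and Section 2.2 the objective. Section 2.3 shows what fails without symmetry.

**Notation.** We write $[N]=\{1,\dots,N\}$, $\Delta_K$ for the probability simplex in $\mathbb R^K$, and $\mathbf 1$ for the all-ones vector. For $v\in\mathbb R^N$, let $\bar v$ be its mean, $L_v(j)$ the sum of its $j$ smallest entries, and $T_v(j)$ the sum of its $j$ largest entries. Both functions vanish at $0$ and are interpolated linearly on $[0,N]$. We write $u\succeq v$ (Lorenz dominance) if $L_u\ge L_v$. Logarithms are natural, and constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

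### 2.1 Model Formulation

We use the model of Tu et al. (2026), in which all state and action sets are finite. The platform has state $s^0$ and action $a^0$. Participant $n\in[N]$ has state $s^n$ and action $a^n$. A joint action must satisfy finitely many budgets $\sum_n d_i(a^n\mid s^n)\le b_i(s^0)$, and a feasible action always exists.

Participant $n$ earns $r^n(s^0,s^n,a^0,a^n)$ and moves according to $p^n(\cdot\mid s^0,s^n,a^0,a^n)$. The platform's reward $r^0$ and kernel $p^0$ may depend on the whole state and action. All moves are conditionally independent. The initial distribution is $\mu$ and the discount factor is $\gamma\in[0,1)$.

Let $\Pi$ be the set of feasible stationary randomized policies. The expected discounted rewards under $\pi\in\Pi$ are $V^0(\pi)$ for the platform and $V(\pi)=(V^n(\pi))_{n\in[N]}$ for the participants. We let $R>0$ be the length of an interval that contains $V^n(\pi)$ for all $n$ and $\pi$.

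A *mixture* of policies is a stationary policy whose occupancy measure is a convex combination of theirs. Its values are the same convex combination of their values.

### 2.2 Fair Optimization Problem

**Definition 1 (Fairness measure; Tu et al., 2026).** Let $\mathcal V\subseteq\mathbb R^N$ be convex, closed under permutations, and contain $V(\pi)$ for all $\pi\in\Pi$. A fairness measure is a nondecreasing, concave, permutation-invariant function $\rho:\mathcal V\to\mathbb R$ with $\rho[c\mathbf 1]=c$ whenever $c\mathbf 1\in\mathcal V$. We write $\mathcal R$ for the class of fairness measures with $\mathcal V=\mathbb R^N$.

The class $\mathcal R$ contains the generalized Gini functions (GGFs), which are the convex combinations of the functions $L_v(j)/j$. The mean and the minimum are special cases. Given $\lambda>0$, the fair problem is
$$\max_{\pi\in\Pi}\;G_\rho(\pi):=V^0(\pi)+\lambda\rho[V(\pi)].$$
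We omit $\lambda=0$, where $\rho$ plays no role. Define
$$U:=\max_\pi\{V^0(\pi)+\lambda\bar V(\pi)\},\qquad E:=\max_\pi\{V^0(\pi)+\lambda\min_nV^n(\pi)\},\qquad D:=U-E.$$
Every $\rho\in\mathcal R$ lies between the minimum and the mean. Thus $D$ is the largest amount by which the utilitarian optimal value overstates a fair optimal value.

### 2.3 An Illustrative Example

**Example 1 (Nearly identical drivers).** Let $\lambda=1$, $r^0=0$ and $N\ge2$. One request is available in each period, and driver $n$ earns $(1-\gamma)Nc_n$ by serving it. Suppose that $1\le c_n<c_1=1+\kappa$ for $n\ge2$.

The utilitarian optimum gives every request to driver 1, so $U=1+\kappa$ and all other drivers earn zero. Assigning requests with probabilities proportional to $1/c_n$ gives every driver at least $1$. The utilitarian policy therefore loses at least $1$ for the max-min objective, however small $\kappa$ is. Here $D\le\kappa$ while $R\ge N$, so an error of $\varepsilon D$ is far smaller than an error of $\varepsilon R$. $\square$

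## 3 Utilitarian Reduction without Symmetry

Section 3.1 states the reduction, and Section 3.2 shows that its size is optimal. Section 3.3 treats a single policy, and Section 3.4 treats fairness measures with a restricted domain.

### 3.1 Heterogeneous $\rho$-M2WCMDP Problem Reduction

**Definition 2 (Types).** An M2WCMDP has $K$ types if $[N]$ is partitioned into nonempty sets $I_1,\dots,I_K$, of sizes $N_1,\dots,N_K$, such that:

1. participants in the same set have identical sub-MDPs;
2. $\mu$, $p^0$ and $r^0$ are invariant under the group $\Gamma$ of permutations that preserve every $I_k$.

A policy is *type-invariant* if $\pi(a^0,Q\mathbf a\mid s^0,Q\mathbf s)=\pi(a^0,\mathbf a\mid s^0,\mathbf s)$ for all $Q\in\Gamma$.

Every M2WCMDP satisfies this definition with $K=N$. For $K=1$ it gives the symmetric models and permutation-invariant policies of Tu et al. (2026).

**Definition 3 (Weighted utilitarian approach).** For $w\in\Delta_K$, the $w$-utilitarian problem maximizes
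$$G_w(\pi):=V^0(\pi)+\lambda\sum_{k=1}^K\frac{w_k}{N_k}\sum_{n\in I_k}V^n(\pi).$$

This is an ordinary discounted MDP, and it can be aggregated by type-by-state counts. The averaging argument of Tu et al. (2026) carries over to the group $\Gamma$.

**Lemma 1 (Averaging within types).** For every $\pi\in\Pi$ there is a type-invariant policy with the same platform value whose participant values are the within-type averages of $V(\pi)$. Under any type-invariant policy, $V$ is constant on types. The pairs $(V^0,V)$ of type-invariant policies form a polytope.

The size of the reduction is governed by
$$\nu:=\frac{\log N}{\sqrt\varepsilon},\qquad H:=(K-1)\log\Bigl(1+\frac{\nu}{K}\Bigr)\le\nu .$$

We describe a policy by its *shortfall vector*
$$x(\pi):=(U-V^0(\pi))\mathbf 1-\lambda V(\pi).$$
Its entries can have either sign and can be arbitrarily large compared with $D$. Its mean, however, is nonnegative, so $T_x$ is a nonnegative concave function. Up to scale, there are few such functions.

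**Lemma 2 (Templates).** Let $2\le K\le N$ and $\varepsilon\in(0,1]$. There is an explicit family $\mathcal F$ of $e^{O(H)}$ positive functions on $[N-1]$ with the following property. If $x\in\mathbb R^N\setminus\{0\}$ has $\bar x\ge0$ and at most $K$ distinct entries, then for some $F\in\mathcal F$ and $\tau>0$,
$$T_x(j)\le\tau F(j)\le(1+\varepsilon)T_x(j)\qquad\text{for all }j\in[N-1].$$

These lemmas lead to the main result. The proofs are in EC.2.1 to EC.2.3.

**Theorem 1 (Utilitarian reduction without symmetry).** For every M2WCMDP with $K$ types and every $\varepsilon\in(0,1]$, there are weights $w^1,\dots,w^M\in\Delta_K$, with $M\le e^{O(H)}$, such that the following holds. For each $m$, let $\pi^m$ be any type-invariant maximizer of $G_{w^m}$. Such maximizers exist.

1. For every $\rho\in\mathcal R$, some mixture $\pi$ of at most $K$ of the policies $\pi^m$ satisfies
$$G_\rho(\pi)\ge\max_{\pi'\in\Pi}G_\rho(\pi')-\varepsilon D.$$
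2. If $D=0$, which always holds when $K=1$, one such mixture is optimal for all fairness measures, whatever their domain.

For $K=1$ we have $H=0$ and $M=1$, and part 2 is Theorem 1 of Tu et al. (2026). For fixed $K$, the number $M$ is polynomial in $\log N$ and $1/\varepsilon$. With no assumption on the participants, $M\le N^{O(1/\sqrt\varepsilon)}$.

The error also shrinks near symmetry. If the participant rewards of a symmetric model are perturbed by at most $(1-\gamma)\kappa$, then $U$ and $E$ each move by at most $\lambda\kappa$, so $D\le2\lambda\kappa$.

### 3.2 Optimality of the Reduction

The following lower bound applies to arbitrary lists of policies, however they are computed. It is proved in EC.2.4.

**Theorem 2 (Matching lower bound).** There is an absolute constant $c>0$ with the following property. Let $3\le K\le N$, $0<\varepsilon\le10^{-5}$, $\min\{K^2,1/\varepsilon\}\le N$ and $\gamma\in(0,1)$. There is an M2WCMDP with $K$ types, $\lambda=1$ and $r^0=0$ in which any set of policies whose mixtures include an $\varepsilon D$-optimal policy for every GGF has at least $e^{cH}$ members.

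In this range, the worst-case number of utilitarian problems is therefore $e^{\Theta(H)}$. For fully heterogeneous populations and $1/N\le\varepsilon\le10^{-5}$, it is $N^{\Theta(1/\sqrt\varepsilon)}$.

### 3.3 The Best Single Policy

An operator may have to commit to one policy before $\rho$ is chosen. The worst-case cost of this commitment can be determined exactly (see EC.2.5).

**Theorem 3 (One policy for all measures).** Every M2WCMDP with $K$ types has a type-invariant policy $\pi$ such that
$$G_\rho(\pi)\ge\max_{\pi'\in\Pi}G_\rho(\pi')-\frac{K-1}{2K}\,\lambda R\qquad\text{for all }\rho\in\mathcal R.$$
For each $K$, no smaller constant is valid for all $N$.

### 3.4 Fairness Measures with a Restricted Domain

When $D>0$, part 1 of Theorem 1 cannot hold for arbitrary domains (see EC.4). Measures such as $\alpha$-fairness are covered if the error is expressed as a uniform payment to the participants. The next result is proved in EC.2.6.

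**Proposition 1.** For every M2WCMDP and $\varepsilon\in(0,1]$, there is a list of at most $(e(2+\log N))^{\lceil2/\varepsilon\rceil}$ policies with the following property. For each $\pi\in\Pi$, some listed $\pi'$ satisfies
$$V^0(\pi')+\lambda\rho[V(\pi')+\varepsilon R\mathbf 1]\ge G_\rho(\pi)$$
for all $\lambda>0$ and all fairness measures whose domain is closed under adding positive multiples of $\mathbf 1$.

## 4 Solver-Based Computation of the Weights

The weights in Theorem 1 depend on the model, but a comparable list can be found without solving any fair problem on the model directly. A *solver* takes $w\in\Delta_K$ and returns a type-invariant maximizer of $G_w$ together with its values.

Our procedure first calls the solver with $w_k=N_k/N$ to obtain $U$, and then estimates $D$. For each template, scale and bound on the mean shortfall, it then runs a cutting-plane method over $\Delta_K$. All returned policies are kept. The details are in EC.3.

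**Theorem 4 (Number of solver calls).** Given $R$, $\varepsilon\in(0,1]$ and $\eta\in(0,\lambda R]$, the procedure makes $O\bigl(e^{O(H)}\log^2(2\lambda R/\eta)\bigr)$ solver calls, none of which depends on $\rho$. For every $\rho\in\mathcal R$, some mixture of the returned policies is within $\varepsilon D+\eta$ of optimal.

Once $\rho$ is known, choosing the mixture is a concave maximization over the stored value vectors.

## 5 Conclusion

We extended the utilitarian reduction from symmetric M2WCMDPs to all M2WCMDPs, while keeping it independent of the fairness measure. One utilitarian problem is replaced by $e^{O(H)}$ weighted problems, at an error of $\varepsilon D$. Theorems 2 and 3 show that this growth is necessary and identify the cost of using a single policy.

Some questions remain open. The lower bound does not cover $K=2$, or the regime in which $K>\sqrt N$ and $\varepsilon<1/N$. Our bounds also count calls to an exact solver, and a single call can be expensive when $K$ is large. It would be useful to know which approximate solvers preserve an error proportional to $D$.

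## References

Adelman, D. and Mersereau, A. J. (2008). Relaxations of weakly coupled stochastic dynamic programs. *Operations Research*, 56(3):712–727.

Altman, E. (1999). *Constrained Markov Decision Processes*. Chapman & Hall/CRC.

Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17(3):393–398.

Bubeck, S. (2015). Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4):231–357.

Chakrabarty, D. and Swamy, C. (2019). Approximation algorithms for minimum norm and ordered optimization problems. In *STOC*.

Goel, A. and Meyerson, A. (2006). Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44(4):301–323.

Goel, A., Meyerson, A., and Weber, T. A. (2009). Fair welfare maximization. *Economic Theory*, 41:465–494.

Gupta, S., Moondra, J., and Singh, M. (2025). Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. In *SODA*. arXiv:2311.03230.

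Hartman, E., Aumann, Y., Hassidim, A., and Segal-Halevi, E. (2025). Reducing leximin fairness to utilitarian optimization. In *AAAI*.

Kim, C. W., Moondra, J., Verma, S., Pollack, M., Kong, L., Tambe, M., and Gupta, S. (2025). Navigating the social welfare frontier: Portfolios for multi-objective reinforcement learning. In *ICML*. arXiv:2502.09724.

Marshall, A. W., Olkin, I., and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd edition. Springer.

Perny, P., Weng, P., Goldsmith, J., and Hanna, J. P. (2013). Approximation of Lorenz-optimal solutions in multiobjective Markov decision processes. In *UAI*. arXiv:1309.6856.

Puterman, M. L. (2005). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Tu, X., Adulyasak, Y., Akbarzadeh, N., and Delage, E. (2025). Fair resource allocation in weakly coupled Markov decision processes. In *AISTATS*. arXiv:2411.09804.

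Tu, X., Adulyasak, Y., and Delage, E. (2026). Fair policy optimization in major-minor weakly coupled Markov decision processes. arXiv:2609.36174.

Zahavy, T., O'Donoghue, B., Desjardins, G., and Singh, S. (2021). Reward is enough for convex MDPs. In *NeurIPS*.

---

# Electronic Companions

## EC.1 Literature Review

**Reductions to utilitarian optimization.** Tu et al. (2025, 2026) prove exact reductions under full symmetry, and Lemma 1 is their argument applied to a subgroup. Zahavy et al. (2021) use Fenchel duality to solve a fixed convex MDP through a sequence of standard MDPs. Hartman et al. (2025) obtain leximin lotteries from a utilitarian solver. These last two reductions address one objective at a time. The subroutine in EC.3 uses the same duality.

**Simultaneous approximation.** Goel and Meyerson (2006) and Goel et al. (2009) seek one solution that is multiplicatively good for all symmetric concave objectives. Theorem 3 starts from their idea of comparing each partial sum with its best attainable value. Our guarantee is additive, includes the platform, and is exact for each number of types.

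**Portfolios and Lorenz covers.** Perny et al. (2013) cover the Lorenz-optimal values of a multiobjective MDP by solving a linear program for each cell of a grid. We borrow the use of one program per target. Their size bound is exponential in $N$ and depends on the magnitude of the values. Kim et al. (2025) construct small portfolios for the one-parameter family of $p$-means.

For nonnegative cost vectors, Chakrabarty and Swamy (2019) and Gupta et al. (2025) obtain $(1+\varepsilon)$-approximate portfolios of size $N^{O(1/\varepsilon)}$, for ordered norms and symmetric monotone norms respectively. The latter paper also gives a lower bound of $N^{\Omega(1/\log\log N)}$, valid even for logarithmic approximation factors. Their counting of rounded profiles is the closest precedent for Lemma 2. That lemma allows signed vectors, accounts for types, and has exponent $1/\sqrt\varepsilon$. These works use multiplicative errors, so their guarantees differ in form from ours.

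**Metric entropy.** The rate $\varepsilon^{-1/2}$ for covering bounded Lipschitz convex functions of one variable is due to Bronshtein (1976). Lemma 2 is a scale-free analogue for functions with few pieces. The proof of Theorem 2 follows the classical pattern of local perturbations and Hamming-ball counting. In addition, it makes each perturbed curve optimal for its own GGF, so that mixing cannot shorten the list.

## EC.2 Proofs of Section 3

We begin with Lemma 1 and some facts about fairness measures. We then prove Lemma 2, Theorems 1 to 3, and Proposition 1.

### EC.2.1 Proof of Lemma 1 and Preliminary Results

We use the standard description of occupancy measures (Puterman, 2005, Section 6.9; Altman, 1999, Chapter 3). The discounted occupancy measures of stationary policies are exactly the nonnegative solutions of the flow equations, and they form a polytope $\mathcal X$. Normalizing $q\in\mathcal X$ in each state of positive mass, and acting arbitrarily elsewhere, gives a policy with occupancy measure $q$. All values are linear in $q$.

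*Proof of Lemma 1.* By Definition 2, the feasible actions and flow equations are invariant under $\Gamma$. Hence $\Gamma$ acts on $\mathcal X$. This action preserves $V^0$ and permutes $V$.

Averaging $q$ over $\Gamma$ gives an invariant element of $\mathcal X$, with the same $V^0$ and with $V$ averaged within types. Its policy is type-invariant if we use uniform feasible actions in states of zero mass. Conversely, a type-invariant policy has an invariant state-action distribution at every time, by induction. Its occupancy measure is thus invariant, and its $V$ is constant on types. The invariant elements of $\mathcal X$ form a polytope, and so does their linear image. $\square$

**Lemma EC.1.** Let $\rho$ be a fairness measure and $u,v\in\mathcal V$.

(a) $\rho[v]\le\bar v$.

(b) If $u\succeq v$, then $\rho[u]\ge\rho[v]$.

(c) If $\rho\in\mathcal R$, then $\rho[v+c\mathbf 1]=\rho[v]+c$ for all $c\in\mathbb R$.

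*Proof.* A doubly stochastic matrix $B$ is a convex combination of permutation matrices. Hence $Bv\in\mathcal V$ and $\rho[Bv]\ge\rho[v]$. Taking $Bv=\bar v\mathbf 1$ gives (a). Part (b) follows because $u\succeq v$ holds exactly when $u\ge Bv$ for some doubly stochastic $B$ (Marshall et al., 2011, Chapters 2 and 5).

For (c), concavity gives $\rho[v+c\mathbf 1]\ge(1-t)\rho[v/(1-t)]+c$ for $0<t<1$. A concave function on $\mathbb R^N$ is continuous, so $\rho[v+c\mathbf 1]\ge\rho[v]+c$. Applying this to $v+c\mathbf 1$ and $-c$ gives equality. $\square$

Let $\mathcal P$ be the polytope of shortfall vectors of type-invariant policies. We identify vectors that are constant on types with points of $\mathbb R^K$. The product $w\cdot x$ is taken in $\mathbb R^K$, while $T_x$ and $\bar x$ always refer to all $N$ entries. By Lemma 1 and the definitions,
$$w\cdot x(\pi)=U-G_w(\pi),\qquad\min_{x\in\mathcal P}\bar x=0,\qquad\min_{x\in\mathcal P}\max_nx_n=D. \tag{1}$$
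Fix $x^E\in\mathcal P$ attaining the last minimum.

We say that $x'$ *covers $x$ within $c$* if $T_{x'}(j)\le T_x(j)+jc$ for all $j\in[N]$. For $\rho\in\mathcal R$, Lemma EC.1(c) gives $G_\rho(\pi)=U+\lambda\rho[-x(\pi)/\lambda]$. Since $L_{-x}=-T_x$, parts (b) and (c) give
$$x(\pi')\text{ covers }x(\pi)\text{ within }c\quad\Longrightarrow\quad G_\rho(\pi')\ge G_\rho(\pi)-c. \tag{2}$$
By Lemma 1, each $G_w$ and each $G_\rho$ with $\rho\in\mathcal R$ has a type-invariant maximizer. It therefore suffices to cover the points of $\mathcal P$.

### EC.2.2 Proof of Lemma 2

Put $\delta=\sqrt\varepsilon/2$ and $T=T_x$. The function $T$ is concave with at most $K$ affine pieces. Since $T(0)=0$, $T(1)>0$ and $T(N)\ge0$, it is positive on $(0,N)$.

*Step 1: change of variables.* Let $y=\log(t/(N-t))$. The range $1\le t\le N-1$ maps into $Y=[-\log N,\log N]$. For a positive function $S$ of $t$, write
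$$S^\sharp(y)=\log\frac{S(t)}{N-t}.$$
Call a nonzero affine function $\ell$ *admissible* if $\ell(0)\ge0$ and $\ell(N)\ge0$. Then $\ell(t)=a(N-t)+bt$ with $a,b\ge0$. The function $g=\ell^\sharp=\log(a+be^y)$ satisfies
$$0\le g'\le1,\qquad0\le g''=g'(1-g')\le\tfrac14\qquad\text{on }\mathbb R. \tag{3}$$
By concavity, every piece of $T$ extends to an admissible function. So does every chord of $T$ between two points of $(0,N)$.

*Step 2: reducing the number of pieces.* Let $h=T^\sharp$, with right derivative $h'$. By (3), $h'\in[0,1]$ grows at rate at most $1/4$ on each piece. It jumps downward between pieces. Thus $\chi(y)=y-h'(y)$ grows at rate at least $3/4$.

Cut $Y$ into the $O(\nu)$ intervals on which $\lfloor\chi/\delta\rfloor$ is constant. Each has length at most $4\delta/3$, and $h'$ varies by at most $\delta$ in its interior. On a nondegenerate interval, let $g$ be the transform of the chord of $T$ between the endpoints. Then $g'$ varies by at most $\delta/3$. Since $h-g$ vanishes at both ends, $h'-g'$ has mean zero. Hence $|h'-g'|\le4\delta/3$, and
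$$|h-g|\le\frac{4\delta}{3}\cdot\frac{2\delta}{3}\le\delta^2.$$

Let $S$ be either $T$ or this chordal interpolant, whichever has fewer pieces over $Y$. Then $S$ is concave in $t$, and over $Y$ it satisfies
$$e^{-\delta^2}T\le S\le T. \tag{4}$$
It has $k\le\min\{K,O(\nu)\}$ admissible pieces $\ell_1,\dots,\ell_k$. Let the $i$-th piece occupy $[y_{i-1},y_i]$, and put $g_i=\ell_i^\sharp$. For $i<k$,
$$g_{i+1}(y_i)=g_i(y_i),\qquad g_{i+1}'(y_i)\le g_i'(y_i). \tag{5}$$

*Step 3: encoding.* Define
$$J_i=\lfloor y_i/\delta\rfloor,\qquad m_i=J_i-J_{i-1}+1,\qquad l_i=\delta J_{i-1},\qquad r_i=l_i+m_i\delta.$$
Then $[y_{i-1},y_i]\subseteq[l_i,r_i]$ and $l_{i+1}=l_i+(m_i-1)\delta$. Multiplying $T$ and $S$ by a positive constant, we may assume that $g_1(l_1)=0$. The *code* consists of $k$ and the integers $m_i$,
$$A_i=\lfloor g_i(l_i)/\delta^2\rfloor,\qquad B_i=\lfloor g_i(r_i)/\delta^2\rfloor,\qquad P_i=\lfloor g_i'(l_i)/\delta\rfloor .$$
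Since $J_0$ is fixed, the code determines all $l_i$ and $r_i$.

Let $\hat\ell_i$ be the affine function of $t$ whose transform equals $\delta^2A_i$ at $l_i$ and $\delta^2B_i$ at $r_i$. The inequalities $e^{-\delta^2}\ell_i\le\hat\ell_i\le\ell_i$ hold at these two points, and hence between them. Define the template
$$F(t)=\min\{\hat\ell_i(t):\ y(t)\in[l_i,r_i]\}.$$
Every $\ell_i$ lies above $S$, and the piece active at $t$ is included in the minimum. Therefore $e^{-\delta^2}S\le F\le S$. With (4), this gives $T\le e^{2\delta^2}F\le e^{\varepsilon/2}T\le(1+\varepsilon)T$, as required.

*Step 4: counting codes.* Set $P_{k+1}=0$, $Z_i=P_{i+1}-P_i$ and $\omega_i=m_i+|Z_i|$. For $i<k$, (3) and (5) give
$$\delta P_{i+1}\le g_{i+1}'(y_i)\le g_i'(y_i)\le\delta(P_i+1+m_i/4).$$
Thus $Z_i\le2m_i$, and this also holds for $i=k$. As $\sum_iZ_i=-P_1\ge-1/\delta$, we get $\sum_i|Z_i|\le4\sum_im_i+1/\delta$. Moreover, $\sum_im_i=J_k-J_0+k$. Consequently
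$$\sum_i\omega_i\le W \tag{6}$$
for an integer $W=O(k+\nu)$ that does not depend on $x$.

By Taylor's formula and (3), for $0\le m\le m_i$,
$$0\le g_i(l_i+m\delta)/\delta^2-A_i-mP_i\le1+m+m^2/8\le3m_i^2. \tag{7}$$
Let $i<k$. The interval $[l_{i+1},y_i]$ has length less than $\delta$, and on it $|g_{i+1}'-g_i'|\le\delta(|Z_i|+2m_i)$ by (3). So (5) gives
$$|g_{i+1}(l_{i+1})-g_i(l_{i+1})|\le\delta^2(|Z_i|+2m_i).$$
Using (7) with $m=m_i$ and with $m=m_i-1$, we obtain
$$0\le B_i-A_i-m_iP_i\le3\omega_i^2\quad(i\le k),\qquad|A_{i+1}-A_i-(m_i-1)P_i|\le6\omega_i^2\quad(i<k). \tag{8}$$

For fixed $k$, (6) allows at most $2^{2k}\binom{W+2k}{2k}$ sequences $(m_i,Z_i)_i$. Each determines all $P_i$. Since $A_1=0$, (8) then allows at most $\prod_i52\,\omega_i^4\le52^k(W/k)^{4k}$ sequences $(A_i,B_i)_i$, by the inequality of arithmetic and geometric means. The logarithm of the number of codes with $k$ pieces is therefore $O(k+k\log(1+\nu/k))$.

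The function $k\mapsto k\log(1+\nu/k)$ is increasing, and it lies in $[\nu\log2,\nu]$ for $k\ge\nu$. With $k_*=\min\{K,\nu\}$, it follows that for $K\ge2$,
$$H=\Theta\bigl(k_*\log(1+\nu/k_*)\bigr),\qquad\log K\le k_*=O(H),\qquad\log(2/\varepsilon)=O(H). \tag{9}$$
The last estimate uses $H\ge\frac12\log(1+\nu)$. Summing over $k\le\min\{K,O(\nu)\}$ gives $e^{O(H)}$ codes. We let $\mathcal F$ consist of those resulting templates that are defined on all of $[N-1]$. $\square$

### EC.2.3 Proof of Theorem 1

*Step 1: a small covering set.* We find $\mathcal C\subseteq\mathcal P$ that contains $x^E$ and covers every point of $\mathcal P$ within $\varepsilon D$. If $x\in\mathcal P$ has $\bar x\ge D$, then
$$T_{x^E}(j)\le jD\le j\bar x\le T_x(j).$$
Hence $\mathcal C=\{x^E\}$ works when $D=0$. This includes $K=1$, by (1).

Now let $D>0$, so that $K\ge2$ and $0\notin\mathcal P$. Apply Lemma 2 with $\varepsilon'=\varepsilon/2$. For $F\in\mathcal F$ and $i\in\{0,\dots,\lceil1/\varepsilon'\rceil\}$, let $z^{F,i}$ be an optimal $z$ in
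$$\min\bigl\{\tau:\ z\in\mathcal P,\ \ \bar z\le i\varepsilon'D,\ \ T_z(j)\le\tau F(j)\text{ for all }j\in[N-1]\bigr\}. \tag{10}$$
This problem is feasible by (1), and its minimum is attained by compactness. Let $\mathcal C$ consist of $x^E$ and the points
$$u^{F,i}=\frac{z^{F,i}+\varepsilon'x^E}{1+\varepsilon'}\in\mathcal P.$$
By (9), $|\mathcal C|\le e^{O(H)}$.

Take $x\in\mathcal P$ with $\bar x<D$. Choose $F$ and $\tau$ by Lemma 2, and choose $i$ with $\bar x\le i\varepsilon'D\le\bar x+\varepsilon'D$. The pair $(x,\tau)$ is feasible in (10). Hence $z=z^{F,i}$ satisfies
$$T_z(j)\le(1+\varepsilon')T_x(j)+j\varepsilon'D\qquad\text{for all }j\in[N].$$
For $j<N$ this follows from optimality, and for $j=N$ from the constraint on the mean. Since $T_z(j)$ is convex in $z$,
$$T_{u^{F,i}}(j)\le\frac{T_z(j)+j\varepsilon'D}{1+\varepsilon'}\le T_x(j)+j\varepsilon D.$$

*Step 2: passing to weights.* Consider the pointed polyhedron $\mathcal P^+=\mathcal P+\mathbb R_+^K$. Given $u\in\mathcal C$, move from $u$ in direction $-\mathbf 1$ to a boundary point $u'$ of $\mathcal P^+$. This point lies in a face of dimension at most $K-1$. It is therefore a convex combination of vertices of that face plus a nonnegative vector. By Carathéodory's theorem, at most $K$ vertices are needed. Their convex combination is componentwise at most $u$.

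Each vertex of $\mathcal P^+$ belongs to $\mathcal P$ and is the unique minimizer over $\mathcal P^+$ of some linear function $w\cdot x$. Such a $w$ has positive entries, so we may take $w\in\Delta_K$. Collect one weight for each vertex used. This gives $M\le K|\mathcal C|\le e^{O(H)}$ weights, with $M=1$ when $K=1$.

By (1), every type-invariant maximizer of $G_{w^m}$ has the corresponding vertex as its shortfall vector. Thus each $u\in\mathcal C$ is componentwise at least the shortfall of a mixture of at most $K$ policies $\pi^m$. Part 1 now follows from (2).

*Step 3: the case $D=0$.* The mixture $\pi$ associated with $x^E$ has $x(\pi)\le0$. Its mean shortfall is nonnegative, so $x(\pi)=0$. Hence $V(\pi)$ is constant and $G_\rho(\pi)=U$ for every fairness measure. By Lemma EC.1(a), no policy does better. $\square$

### EC.2.4 Proof of Theorem 2

*Step 1: parameters.* Since $\nu\ge300$, the integer
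$$d=\lfloor\min\{(K-1)/2,\ \nu/300\}\rfloor$$
is positive. Also $2d+1\le N^{3/4}$. This is immediate if $K^2\le N$. If $1/\varepsilon\le N$, it follows from $2d+1\le\nu/100\le\sqrt N\log N/100$ and $\log N\le4N^{1/4}$. Put
$$\Lambda=\frac1{4d}\log\frac N{2d+1}\ \ge\ \frac{\log N}{16d}.$$
Let $\Sigma$ be the set of multiples of $6\sqrt\varepsilon$ in $[0,\Lambda]$. Then $|\Sigma|\ge\nu/(96d)>3$.

Set $t_0=0$, $t_1=1$, $t_{i+1}=\lceil e^{2\Lambda}t_i\rceil$ for $1\le i<2d$, and $t_{2d+1}=N$. Induction gives $t_i\le ie^{2\Lambda(i-1)}$ for $i\le2d$. Hence $e^{2\Lambda}t_{2d}\le N$, and $t_{i+1}\ge e^{2\Lambda}t_i$ for all $i\le2d$.

*Step 2: the curves.* For a word $\xi\in\Sigma^d$, let $T^\xi$ be piecewise affine with knots $t_i$. It vanishes at $0$ and $N$, and for $i\in[d]$,
$$T^\xi(t_{2i-1})=\sqrt{Nt_{2i-1}}\,\cosh\xi_i,\qquad T^\xi(t_{2i})=\sqrt{Nt_{2i}}\,\cosh(\Lambda-\xi_i).$$

We check that $T^\xi$ is concave. The chord of the square root between $e^{-2\Lambda}t$ and $e^{2\Lambda}t$ has value $\sqrt t/\cosh\Lambda$ at $t$, and wider chords are lower there. Every knot value $T^\xi(t_i)$ is at most $\sqrt{Nt_i}\cosh\Lambda$. So at an interior knot $t$, the chord of $T^\xi$ between the neighbouring knots is at most $\sqrt{Nt}\le T^\xi(t)$.

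The vector $x^\xi_n=T^\xi(n)-T^\xi(n-1)$ is therefore nonincreasing, with $T_{x^\xi}=T^\xi$ and mean zero. It is constant on each of the $2d+1\le K$ blocks $(t_{i-1},t_i]$. It is also a sum of terms that each depend on one letter of $\xi$. We can thus write $x^\xi=\frac1d\sum_iy^{i,\xi_i}$, with each $y^{i,a}$ constant on blocks.

*Step 3: the model.* The types are the blocks, subdivided if necessary to obtain $K$ types. Each participant has one state and one action, and the platform's action set is $\Sigma$.

In the initial major state, action $0$ pays $-2$ to every participant and moves to an absorbing state with zero rewards. We call this action *stop*. Every other action pays nothing and moves to a uniformly random major state $i\in[d]$. There, action $a$ pays $-y^{i,a}_n/\gamma$ to participant $n$ and moves to the absorbing state.

Put $x^{\rm stop}=2\cdot\mathbf 1$. Every policy has $V=-\mathbb E\,x^\xi$ for a random $\xi\in\Sigma^d\cup\{{\rm stop}\}$, and every deterministic $\xi$ is attainable. Thus $U=0$ and $D\le2$.

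*Step 4: the fairness measures.* For $\sigma\in\Sigma^d$, set
$$\beta_{2i-1}=\frac{\sinh(\Lambda-\sigma_i)}{d\sinh\Lambda}\sqrt{\frac{t_{2i-1}}N},\qquad\beta_{2i}=\frac{\sinh\sigma_i}{d\sinh\Lambda}\sqrt{\frac{t_{2i}}N}.$$
These numbers are nonnegative, and their sum is at most $1$ because $\sinh$ is superadditive on $[0,\infty)$. Let $\beta_{2d+1}$ be the remainder, and define the GGF
$$\rho_\sigma[v]=\sum_{i=1}^{2d+1}\beta_i\,L_v(t_i)/t_i.$$
The identity $\sinh(\Lambda-b)\cosh a+\sinh b\cosh(\Lambda-a)=\sinh\Lambda\cosh(a-b)$ gives
$$\rho_\sigma[-x^\xi]=-\frac1d\sum_{i=1}^d\cosh(\xi_i-\sigma_i),\qquad\rho_\sigma[-x^{\rm stop}]=-2. \tag{11}$$
All attainable value vectors are nondecreasing, so $\rho_\sigma$ is linear on them. Its optimal value is $-1$. Linearity also shows that a mixture is never better than its best member.

*Step 5: counting.* Let $\operatorname{dist}$ be the fraction of positions in which two words differ, with stop at distance $1$ from every word. By (11) and $\cosh z\ge1+z^2/2$, a policy loses at least $18\varepsilon\,\mathbb E\operatorname{dist}(\xi,\sigma)$ for $\rho_\sigma$.

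If one policy is $\varepsilon D$-optimal for both $\rho_\sigma$ and $\rho_{\sigma'}$, both expected distances are at most $1/9$. The triangle inequality gives $\operatorname{dist}(\sigma,\sigma')\le2/9<1/4$. Since $|\Sigma|\ge4$, one policy serves at most $2^d|\Sigma|^{d/4}\le|\Sigma|^{3d/4}$ words. At least $M=|\Sigma|^{d/4}$ policies are needed.

Finally, $1+\nu/d\le1+96|\Sigma|\le|\Sigma|^5$ and $k_*/600\le d\le k_*$. By (9),
$$\log M\ge\frac d{20}\log\Bigl(1+\frac\nu d\Bigr)\ge\frac{k_*}{12000}\log\Bigl(1+\frac\nu{k_*}\Bigr)\ge cH.\qquad\square$$

### EC.2.5 Proof of Theorem 3

*Upper bound.* Put $r=\lambda R(K-1)/(2K)$ and $\Phi(j)=\min_{x\in\mathcal P}T_x(j)$. The function $\Phi$ is concave, with $\Phi(0)=0$. Let
$$\mathcal B=\{b\in\mathbb R^K:\ T_b(j)\le\Phi(j)\text{ for all }j\in[N]\}.$$
This set is nonempty, closed, convex and closed under decreasing coordinates. By (2), it suffices to show that $\mathcal P-r\mathbf 1$ meets $\mathcal B$. If it does not, strict separation gives $w\in\Delta_K$ with
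$$\min_{x\in\mathcal P}w\cdot x-r>\sup_{b\in\mathcal B}w\cdot b. \tag{12}$$

Order the types so that $w_k/N_k$ is nonincreasing. Put $n_0=0$, $n_i=N_1+\dots+N_i$, and
$$\theta_i=n_i\Bigl(\frac{w_i}{N_i}-\frac{w_{i+1}}{N_{i+1}}\Bigr)\ge0,$$
where the last ratio is zero for $i=K$. Summation by parts gives
$$w\cdot z=\sum_{i=1}^K\frac{\theta_i}{n_i}\sum_{k\le i}N_kz_k\le\sum_{i=1}^K\theta_i\frac{T_z(n_i)}{n_i}. \tag{13}$$
Taking $z=\mathbf 1$ shows that $\sum_i\theta_i=1$.

The vector $b_i=(\Phi(n_i)-\Phi(n_{i-1}))/N_i$ is nonincreasing, and $T_b$ is a chordal interpolant of $\Phi$. Thus $b\in\mathcal B$ and $w\cdot b=\sum_i\theta_i\Phi(n_i)/n_i$.

Let $x^l\in\mathcal P$ attain $\Phi(n_l)$. The ratio $T_x(j)/j$ is nonincreasing in $j$, and the entries of $x^l$ differ by at most $\lambda R$. Hence $T_{x^l}(n_i)/n_i$ is at most $\Phi(n_l)/n_l$ for $i\ge l$, and at most $\Phi(n_l)/n_l+\lambda R$ for $i<l$. By (13),
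$$\sum_l\theta_l\,w\cdot x^l\le w\cdot b+\lambda R\sum_{i<l}\theta_i\theta_l=w\cdot b+\frac{\lambda R}2\Bigl(1-\sum_i\theta_i^2\Bigr)\le w\cdot b+r.$$
This contradicts (12).

*Sharpness.* Let $\lambda=R=1$ and $N_k=m^k$. The platform makes a single decision $l\in[K]$ and earns $l/K$. Participants of types $k\ge l$ earn $1$, and the others earn $0$.

Consider the GGFs $\rho_i[v]=L_v(n_i)/n_i$, which are linear on the attainable value vectors. As $m\to\infty$, the objective of decision $l$ under $\rho_i$ tends to $l/K+\mathbb I\{i\ge l\}$. Its average over $i\in[K]$ is $1+1/K$ for every $l$, and hence for every policy. The limiting optimum for $\rho_i$ is at least $1+i/K$, whose average is $1+(K+1)/(2K)$. Every policy therefore loses at least $(K-1)/(2K)-o(1)$ for some $\rho_i$. $\square$

### EC.2.6 Proof of Proposition 1

Rescale the participant values to $[0,1]$, and put $f_\pi(t)=L_{V(\pi)}(t)/t$. For $1\le t\le t'\le N$,
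$$0\le f_\pi(t')-f_\pi(t)\le1-t/t'\le\log(t'/t).$$
Let $m=\lceil2/\varepsilon\rceil$ and $t_i=e^{i/m}$ for $0\le i\le\lfloor m\log N\rfloor$. The sequence $c_i=\lfloor mf_\pi(t_i)\rfloor$ is nondecreasing with values in $\{0,\dots,m\}$. The number of such sequences is
$$\binom{\lfloor m\log N\rfloor+1+m}{m}\le(e(2+\log N))^m.$$

For each sequence that occurs, list a policy $\pi'$ that maximizes $V^0$ subject to $f_{\pi'}(t_i)\ge c_i/m$ for all $i$. It exists because $\mathcal X$ is compact. If $\pi$ has this sequence, then $V^0(\pi')\ge V^0(\pi)$. For $t\in[1,N]$ and the largest $t_i\le t$,
$$f_{\pi'}(t)\ge f_{\pi'}(t_i)\ge f_\pi(t_i)-1/m\ge f_\pi(t)-2/m.$$
In the original units, $V(\pi')+\varepsilon R\mathbf 1\succeq V(\pi)$. Lemma EC.1(b) completes the proof. $\square$

## EC.3 Proof of Section 4

For $K=1$, one call suffices by Theorem 1, so let $K\ge2$. We use the center-of-gravity method (Bubeck, 2015, Theorem 2.1). Let $g$ be continuous and concave on a convex body of dimension $n$, with $|g|\le B$. After $t$ queries for a value and a supergradient, the best value found is within $2B(1-1/e)^{t/n}$ of the maximum.

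*Proof of Theorem 4.* The first call gives $U$ and a point of $\mathcal P$ with mean zero. Entries of a shortfall vector differ by at most $\lambda R$, so $D\le\lambda R$.

*Step 1: one target.* For $b\in[0,16\lambda R]^N$, define on $\mathbb R^K$
$$\varphi_b(x)=\max_{j\in[N]}\{T_x(j)/j-b_j\}.$$
This is a maximum of finitely many affine functions with gradients in $\Delta_K$. Hence $\varphi_b(x)=\max_{w\in\Delta_K}\{w\cdot x-\varphi_b^*(w)\}$, where the conjugate $\varphi_b^*$ is polyhedral and requires no solver calls. Since $\varphi_b(0)\le0$ and $\varphi_b(x)\ge\max_kx_k-b_1$, we have $0\le\varphi_b^*\le b_1$ on $\Delta_K$. The minimax theorem gives
$$\min_{\mathcal P}\varphi_b=\max_{\Delta_K}g,\qquad g(w):=\min_{x\in\mathcal P}w\cdot x-\varphi_b^*(w),\qquad|g|\le17\lambda R.$$
One solver call provides the value and a supergradient of $g$. We run the center-of-gravity method to accuracy $\eta$, using $O(K\log(2\lambda R/\eta))$ calls.

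Let $\mathcal P'$ be the convex hull of the returned shortfall vectors, including the one from the first call. Define $g'$ as $g$, with $\mathcal P'$ in place of $\mathcal P$. Then $|g'|\le17\lambda R$, and every answer in the run is also a valid answer for $g'$. The same run is therefore $\eta$-optimal for $g'$, and
$$\min_{\mathcal P'}\varphi_b=\max g'\le\max g+\eta=\min_{\mathcal P}\varphi_b+\eta. \tag{14}$$

*Step 2: the list of targets.* First take $b=0$. This gives a mixture with shortfall $x'$ such that $D':=\max_nx'_n\in[D,D+\eta]$. It covers every $x\in\mathcal P$ with $\bar x\ge D$ within $\eta$.

Normalize the templates so that $F(1)=1$. A template that satisfies Lemma 2 for some $x$ has $F(j)\le(1+\varepsilon)T_x(j)/T_x(1)\le2j$, so we discard templates that violate this bound. Run Step 1 for all targets
$$b_j=\tau'F(j)/j\quad(j<N),\qquad b_N=i\varepsilon D'.$$
Here $0\le i\le\lceil1/\varepsilon\rceil$, and $\tau'$ ranges over the numbers $\eta(1+\varepsilon)^l\le8\lambda R$ with $l\ge0$ an integer. These targets lie in $[0,16\lambda R]^N$, and there are $O(|\mathcal F|\varepsilon^{-2}\log(2\lambda R/\eta))$ of them. By (9), the total number of calls is as claimed.

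*Step 3: accuracy.* Let $x\in\mathcal P$ have $\bar x<D$, so that $x\ne0$. Take $F$ and $\tau$ from Lemma 2. Then $\tau\le2T_x(1)\le4\lambda R$. Round $\tau$ up to a grid point $\tau'\le\max\{\eta,(1+\varepsilon)\tau\}$, and round $\bar x$ up to a multiple of $\varepsilon D'$. The resulting target satisfies
$$T_x(j)/j\le b_j\le(1+3\varepsilon)T_x(j)/j+2\eta+\varepsilon D'\qquad\text{for all }j\in[N].$$
By (14), some mixture has a shortfall $z$ with $T_z(j)/j\le b_j+\eta$ for all $j$. The point $(z+3\varepsilon x')/(1+3\varepsilon)$ then covers $x$ within
$$3\eta+4\varepsilon D'\le4\varepsilon D+7\eta.$$
Running the procedure with $\varepsilon/4$ and $\eta/7$, and applying (2), proves the theorem. $\square$

## EC.4 Boundary of the Welfare Class

If arbitrary domains are allowed in part 1 of Theorem 1, no bound in terms of $K$, $N$ and $\varepsilon$ is possible. To see this, use the construction of EC.2.4 with $d=1$, $K=3$ and $N\ge4$. Remove the option to stop, and let $\Sigma$ be any finite subset of $[0,\Lambda]$.

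All value vectors then lie in the hyperplane $\mathcal V=\{v:\bar v=0\}$. No two distinct points of $\mathcal V$ are ordered componentwise, and its only constant vector is $0$. Hence $a\rho_\sigma$ is a fairness measure on $\mathcal V$ for every $a>0$.

By (11), a policy is optimal for at most one $\rho_\sigma$. For any list of fewer than $|\Sigma|$ policies, the best mixture therefore has a positive loss for some $\rho_\sigma$. The loss for $a\rho_\sigma$ exceeds $\varepsilon D$ once $a$ is large, and $|\Sigma|$ is arbitrary.
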